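# A sharp existence threshold for minimum unbiased KCMD regression with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Zhang and Wang (2021) introduced the kernel-based conditional mean dependence (KCMD) and suggested fitting a linear model by minimizing the KCMD of the residuals. We determine how large the sample size $n$ must be when their unbiased estimator is minimized and the predictor is Gaussian with covariance of rank $p$. If $\limsup n/p<4$, then for every nonrandom kernel the criterion is identically zero or unbounded below, outside an event of exponentially small probability. No smoothness, invariance, moment or definiteness condition is placed on the kernel. The conclusion survives a data-driven choice among $e^{cn}$ kernels for some $c>0$. The constant 4 is sharp: for isotropic Gaussian predictors and $n/p\to\rho\in(4,\infty)$, the Gaussian, Laplace and distance kernels with the median heuristic give a unique minimizer with probability tending to one. Applying these kernels to sample Mahalanobis distances lowers the threshold from 4 to 1, which is best possible.

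*Keywords:* Conditional mean dependence; Kernel random matrices; Phase transition; U-statistics

## 1. Introduction

Let $X$ be a random element of a separable Hilbert space $\mathcal X$, and consider the linear model

$$Y=\alpha+\langle X,\beta\rangle+\varepsilon,\qquad E(\varepsilon|X)=0. \tag{1}$$

At $b=\beta$, the residual $Y-\langle X,b\rangle$ is conditionally mean independent of $X$. Any measure of conditional mean dependence can therefore serve as a loss function. Lai et al. (2021) proposed the measure

$$\mathrm{KCMD}(Y,X)=E\{k(X,X')(Y-EY)(Y'-EY)\},$$

where $k$ is a kernel and $(X',Y')$ is an independent copy of $(X,Y)$. It contains the martingale difference divergence (Shao and Zhang, 2014; Lee et al., 2020) as a special case. They constructed an unbiased estimator $\mathrm{KCMD}_n$, which they prefer to the plug-in estimator for testing. In their Section 6 they suggested estimating $\beta$ by minimizing the KCMD of the residuals, and left the theory open. With $\mathrm{KCMD}_n$ inserted, the proposal is

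$$\hat\beta=\arg\min_b L_n(b),\qquad L_n(b)=\mathrm{KCMD}_n(Y-\langle X,b\rangle,X). \tag{2}$$

Related estimators have been studied in fixed dimension by Domínguez and Lobato (2004), Lavergne and Patilea (2013) and Liu et al. (2019). An unbiased criterion of this kind has an indefinite weight matrix, as Zhang et al. (2023) noted for instrumental variable regression. This does not decide whether (2) exists. Only the restriction of that matrix to the column space of the design matters, and the matrix depends on the same design. Since the main attraction of KCMD is the freedom to choose $k$, we ask how many observations (2) needs with the best possible kernel. The question parallels the existence problem for the logistic maximum likelihood estimate, which Candès and Sur (2020) solved for Gaussian designs.

When $n$ and the dimension are proportional, kernels that depend on an inner product or a distance are well understood. El Karoui (2010) showed that smooth ones are asymptotically linear, and Yan and Zhang (2023) studied the corresponding effect in testing. Cheng and Singer (2013) and Fan and Montanari (2019) treated inner product kernels that remain nonlinear. These results do not give a bound over all kernels, since a kernel may be discontinuous, heavy tailed and without any invariance.

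We obtain three results for Gaussian predictors. First, no nonrandom kernel yields a usable criterion when $\limsup n/p<4$. This is the main result. It follows from a trace formula, valid for every symmetric measurable kernel, that appears to be new. Second, the usual radial kernels attain the constant 4 for isotropic predictors, and for well-conditioned covariances a single eigenvalue decides existence. Third, standardizing by the sample covariance lowers the threshold to 1. If the conditional error variance is bounded, the resulting estimator is asymptotically equivalent to least squares. The last two results use a linearization of El Karoui's type.

Section 2 formulates the problem and gives the trace formula. Section 3 presents the thresholds, and Section 4 discusses their scope. The proofs are in the appendix.

## 2. The minimum KCMD criterion

### 2.1. Notations and formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. For matrices, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, so that $|\langle A,B\rangle|\le\|A\|_*\|B\|$. Let $n\ge4$ and $P=I-\mathbf 1\mathbf 1^\top/n$.

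A *kernel* is any symmetric Borel function $k:\mathcal X^2\to\mathbb R$. Unless stated otherwise it is nonrandom, but it may depend on $n$ and on the law of $X$. A sequence of events holds *with overwhelming probability* (w.o.p.) if, for some $c>0$, the complements have probability at most $e^{-cn}$ for all large $n$.

Call a symmetric matrix *hollow* if its diagonal is zero. Call it *additive* if it is hollow with off-diagonal entries of the form $a_i+a_j$. The $\mathcal U$-centering of a hollow matrix $A$ (Székely and Rizzo, 2014) is

$$\mathcal U(A)=A-a\mathbf 1^\top-\mathbf 1a^\top+2\,\mathrm{diag}(a),\qquad a=\frac{A\mathbf 1}{n-2}-\frac{(\mathbf 1^\top A\mathbf 1)\mathbf 1}{2(n-1)(n-2)} .$$

This is the orthogonal projection onto the hollow matrices with zero row sums, and it annihilates additive matrices. Since $\|a\|\le4\|A\mathbf 1\|/n$ and $\mathcal U(A)=P\,\mathcal U(A)P$,

$$\|A-\mathcal U(A)\|_*\le 16\,n^{-1/2}\|A\mathbf 1\|,\qquad \|\mathcal U(A)-PAP\|\le 8\,n^{-1/2}\|A\|. \tag{3}$$

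Given an i.i.d. sample $(X_i,Y_i)_{i=1}^n$, let $K$ be the hollow matrix with $K_{ij}=k(X_i,X_j)$ for $i\ne j$, and let $C=\mathcal U(K)$. Put $\mathbf y=(Y_i)_{i\le n}$ and $\mathbf Xb=(\langle X_i,b\rangle)_{i\le n}$. Because $\mathcal U$ is an orthogonal projection, formula (4) of Lai et al. (2021) gives

$$L_n(b)=\frac{(\mathbf y-\mathbf Xb)^\top C\,(\mathbf y-\mathbf Xb)}{n(n-3)}. \tag{4}$$

If $C=0$, then $L_n\equiv0$. If $(\mathbf Xb)^\top C\,\mathbf Xb<0$ for some $b$, then $L_n$ is unbounded below, whatever the responses are.

### 2.2. Structure of the criterion for an arbitrary kernel

Let $Z$ be an $n\times p$ matrix with independent $N(0,1/p)$ entries, and take its rows as the predictors. Set

$$W=Z^\top Z,\qquad M=Z^\top CZ.$$

The matrix $M$ is a positive multiple of the Hessian of (4). If $n/p\to\rho\in[1,\infty)$, the empirical spectral distribution of $W$ converges to a law $\nu_\rho$ (Marchenko and Pastur, 1967). This law has a positive density on $((\sqrt\rho-1)^2,(\sqrt\rho+1)^2)$ and no mass elsewhere. Its first two moments are $\rho$ and $\rho^2+\rho$.

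The first proposition shows that a kernel cannot make $C$ nearly vanish on the column space of the design.

**Proposition 1.** *Suppose that $n/p\to\rho\in[1,\infty)$. There is $\kappa=\kappa(\rho)>0$ such that, for every sequence of kernels, $\|M\|_*\ge\kappa\|C\|_*$ w.o.p.*

The second describes how the trace of $M$ is distributed over the spectrum of $W$.

**Proposition 2.** *Suppose that $n/p\to\rho\in[1,\infty)$. For every sequence of kernels, every polynomial $g$ and every $\eta>0$, w.o.p.*

$$\big|\mathrm{tr}\{Mg(W)\}-\theta(g)\,\mathrm{tr}\,M\big|\le\eta\|M\|_*,\qquad\text{where}\quad \theta(g)=\rho^{-2}\int t(t-1)g(t)\,d\nu_\rho(t).$$

**Remark 1.** The weight $t(t-1)$ does not depend on the kernel. It changes sign on the support of $\nu_\rho$ exactly when $(\sqrt\rho-1)^2<1$, that is, when $\rho<4$. This is the source of the threshold.

## 3. Existence of the estimator

### 3.1. A lower bound for all kernels

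**Theorem 1.** *Suppose that $X$ is Gaussian, with any mean and any covariance operator of rank $p=p_n\le\infty$, and that $\limsup n/p<4$. There is $c>0$ such that, for all large $n$,*

$$\sup_k\ \mathrm{pr}\big(C\ne0\ \text{ and }\ \inf\nolimits_b L_n(b)>-\infty\big)\le e^{-cn},$$

*where the supremum is over all nonrandom kernels. No assumption on the responses is needed.*

A union bound extends this to data-driven kernels.

**Corollary 1.** *Under the conditions of Theorem 1, let the kernel be selected by any rule from a nonrandom family of at most $e^{cn/2}$ kernels. For all large $n$, with probability at least $1-e^{-cn/2}$, the criterion $L_n$ is identically zero or unbounded below.*

**Remark 2.** Corollary 1 covers the selection rule in Section 3.3 of Lai et al. (2021), combined with any bandwidth selector whose output is stored in $o(n)$ binary digits. Theorem 1 also covers Hilbert-valued responses, by taking coefficient operators of the form $x\mapsto\langle x,b\rangle y_0$. Another symmetric unbiased estimator of KCMD cannot help, since $\mathrm{KCMD}_n$ is the only symmetric statistic that is unbiased under all finitely supported laws (Halmos, 1946).

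### 3.2. Attainment by radial kernels

We use the following condition. Here $d_{ij}$ is a squared distance between $X_i$ and $X_j$, specified in each theorem.

**Condition (R).** The predictor is $N(\mu,\Sigma)$ on $\mathbb R^p$ with $\Sigma$ nonsingular, and $n/p\to\rho\in(1,\infty)$. The kernel values are $K_{ij}=f(d_{ij}/\hat\sigma)$. The function $f$ is fixed and three times continuously differentiable near 1, with $f'(1)<0\le f''(1)$. The bandwidth $\hat\sigma$ is a function of the design, and its ratio to the median of the $d_{ij}$ tends to one in probability.

The choices $f(t)=e^{-t}$ and $f(t)=e^{-\sqrt t}$ give the Gaussian and Laplace kernels with the median heuristic. The choice $f(t)=-\sqrt t$ gives the martingale difference divergence up to a positive factor.

Write $\mathbf X_c=P\mathbf X$, and let $\tilde\beta$ be the least squares slope in a fit with intercept.

**Theorem 2.** *Assume (R) with $d_{ij}=\|X_i-X_j\|^2$, and suppose that the condition number of $\Sigma$ stays bounded. Let $\hat\lambda=\lambda_{\min}(\mathbf X_c^\top\mathbf X_c)/\mathrm{tr}\,\Sigma$. The following hold for every $\eta>0$.*

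(i) $\mathrm{pr}(\hat\lambda\le1-\eta\text{ and }L_n\text{ is bounded below})\to0$.

(ii) $\mathrm{pr}(\hat\lambda\ge1+\eta\text{ and }L_n\text{ has no unique minimizer})\to0$.

(iii) *If $\mathrm{pr}(\hat\lambda\ge1+\eta)\to1$ and (1) holds with $E(\varepsilon^2|X)$ bounded by a constant, then $\|\Sigma^{1/2}(\hat\beta-\tilde\beta)\|\xrightarrow{p}0$.*

*If $\Sigma$ is a multiple of the identity, then $\hat\lambda\xrightarrow{p}(\sqrt\rho-1)^2$, so the transition occurs at $\rho=4$.*

It follows that the constant in Theorem 1 is sharp for every covariance matrix.

**Corollary 2.** *Let $X\sim N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and let $n/p\to\rho\in(4,\infty)$. For the nonrandom kernel $\exp\{-(x-x')^\top\Sigma^{-1}(x-x')/(2p)\}$, the criterion $L_n$ has a unique minimizer with probability tending to one.*

### 3.3. The choice of kernel

By Corollary 1, passing below $4p$ observations requires a kernel that depends heavily on the design. Standardization by the sample covariance is enough.

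**Theorem 3.** (i) *Assume (R) with $d_{ij}=(X_i-X_j)^\top(\mathbf X_c^\top\mathbf X_c)^{-1}(X_i-X_j)$. Then, for every $\rho\in(1,\infty)$, $L_n$ has a unique minimizer with probability tending to one. If (1) holds with $E(\varepsilon^2|X)$ bounded by a constant, then $\|\Sigma^{1/2}(\hat\beta-\tilde\beta)\|\xrightarrow{p}0$. In particular, if $\varepsilon\sim N(0,v)$ is independent of $X$, then*

$$\|\Sigma^{1/2}(\hat\beta-\beta)\|^2\xrightarrow{p}\frac{v}{\rho-1}.$$

(ii) *Let $X$ be Gaussian with covariance of rank $p\ge n-1$, possibly infinite. Almost surely, for every hollow matrix $K$, however it depends on the data, $L_n$ is identically zero or unbounded below.*

**Remark 3.** For $1<\rho<4$, the estimated covariance succeeds where the true covariance fails, because a kernel built from the true $\Sigma$ is subject to Theorem 1. The matrix $C$ in Theorem 3(i) is still hollow and depends only on the design. Hence $E\{L_n(\beta)\,|\,X_1,\dots,X_n\}=0$ continues to hold under (1), with arbitrary heteroscedasticity.

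## 4. Discussion

For Gaussian predictors, the estimator (2) needs asymptotically four observations per coefficient with the best nonrandom kernel, and one with the best design-dependent kernel. For Gaussian functional predictors of infinite rank, it needs truncation or regularization at every sample size.

The obstruction is a cost of unbiasedness. The plug-in estimator of KCMD with a positive definite kernel is nonnegative, so it is not affected. The tests of Lai et al. (2021) involve no minimization and are not affected either.

Three questions remain. (i) The case $n/p\to4$ is not decided. (ii) Our constant $c$ is very small, so Theorem 1 is an asymptotic statement, and useful finite sample bounds would need further work. (iii) The proof uses Gaussian concentration and rotation invariance, and we do not know for which other designs the constant 4 is optimal.

## Appendix A

We use two standard facts about an $s\times p$ matrix $Z'$ with independent $N(0,1/p)$ entries.

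**(G1)** If $F$ is $\ell$-Lipschitz for the Frobenius norm, then $\mathrm{pr}\{|F(Z')-EF(Z')|>t\}\le2e^{-pt^2/(2\ell^2)}$ (Boucheron et al., 2013, Theorem 5.6).

**(G2)** With probability at least $1-2e^{-pt^2/2}$, all $\min(s,p)$ singular values of $Z'$ lie between $|1-\sqrt{s/p}|-t$ and $1+\sqrt{s/p}+t$ (Davidson and Szarek, 2001, Theorem II.13).

We also use the usual net bound. There is a set of at most $9^s$ unit vectors $w\in\mathbb R^s$ such that $\|A\|\le2\max_w|w^\top Aw|$ for every symmetric $s\times s$ matrix $A$.

Put $r_0=2+\sqrt\rho$, so that $\|Z\|\le r_0$ w.o.p. Let $\pi$ replace each singular value $t$ of a matrix by $\min(t,r_0)$. This is the Frobenius projection onto the convex set $\{\|\cdot\|\le r_0\}$. It is therefore 1-Lipschitz, and it commutes with left and right orthogonal multiplication.

The letter $\Lambda$ denotes constants that may change from line to line. In the proofs of Propositions 1 and 2 they depend only on $\rho$ and $g$.

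For $S\subset\{1,\dots,n\}$, let $Z_S$ consist of the rows indexed by $S$. Let $C^{[S]}=\mathcal U(K_{SS})$ be the centered kernel matrix of this subsample. Unlike the submatrix $C_{SS}$, it is a function of $Z_S$ alone.

**Lemma A.1.** *Fix $\delta,\eta>0$, and let $S$ be nonrandom with $|S|\ge\delta n$. Then $\|C^{[S]}\|_F\le\|C\|_*$, and w.o.p. $\|C_{SS}-C^{[S]}\|_*\le\eta\|C\|_*$.*

**Proof.** The matrix $K_{SS}-C_{SS}$ is additive, so $C^{[S]}=\mathcal U(C_{SS})$. This gives the first claim.

Write $C=\sum_l\lambda_lv_lv_l^\top$ with $\lambda_l\neq0$ and orthonormal $v_l\perp\mathbf 1$. Let $\mathbf 1_S$ be the indicator vector of $S$. By (3),

$$\|C_{SS}-C^{[S]}\|_*\le16|S|^{-1/2}\|C\mathbf 1_S\|\le16|S|^{-1/2}\|C\|_*\max_l|\langle v_l,\mathbf 1_S\rangle| .$$

The rows are exchangeable. Hence the probability in question is unchanged if $S$ is replaced by a uniformly random set of the same size $s$, independent of $Z$.

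Such a set is obtained by including each index independently with probability $s/n$ and conditioning on the size being $s$. The conditioning event has probability at least $1/(n+1)$. Since $v_l\perp\mathbf 1$, Hoeffding's inequality gives

$$\mathrm{pr}\big(\max\nolimits_l|\langle v_l,\mathbf 1_S\rangle|>t\ \big|\ Z\big)\le2n(n+1)e^{-2t^2}.$$

Take $t=\eta\sqrt s/16$. □

**Proof of Proposition 1.** Partition the indices into $J=\lceil200\rho\rceil$ blocks whose sizes differ by at most one. For large $n$, each block has at most $p/100$ elements. For a union $T$ of at least two blocks, put

$$N_T=Z_T^\top C_{TT}Z_T,\qquad M_T=Z_T^\top C^{[T]}Z_T.$$

Fix $\eta>0$. By Lemma A.1 and $\|Z\|\le r_0$, w.o.p. $\|N_T-M_T\|_*\le\eta\|C\|_*$ for all of these finitely many $T$.

Let $I'$ be a block disjoint from $T$. Let $\Pi$ be the projection of $\mathbb R^p$ onto the span of the rows of $Z_{I'}$, and let $Q=I-\Pi$. Since $Z_{I'}Q=0$,

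$$QN_{T\cup I'}Q=QN_TQ. \tag{A.1}$$

Write $M_T=\sum_l\mu_lw_lw_l^\top$, with orthonormal $w_l$ that are functions of $Z_T$. They are independent of $Z_{I'}$. By (G1), applied conditionally on $Z_T$, w.o.p. $\|Z_{I'}w_l\|\le0.2$ for all $l$. By (G2), w.o.p. the singular values of $Z_{I'}$ are at least $0.8$. Hence $\|\Pi w_l\|\le1/4$, and

$$\|w_lw_l^\top-Qw_lw_l^\top Q\|_*\le2\|\Pi w_l\|\le1/2 .$$

Thus $\|QM_TQ\|_*\ge\|M_T\|_*/2$. Together with (A.1), this yields

$$\|N_{T\cup I'}\|_*\ge\|QN_TQ\|_*\ge\tfrac12\|N_T\|_*-\tfrac32\eta\|C\|_* .$$

Start from a union $S$ of two blocks and add the other blocks one at a time. We obtain, w.o.p.,

$$\|M\|_*\ge2^{2-J}\|N_S\|_*-3\eta\|C\|_* .$$

By (G2), w.o.p. $Z_S$ has full row rank and singular values at least $0.8$. Therefore $\|N_S\|_*\ge\|C_{SS}\|_*/2$.

Each of the $J^2$ blocks of $C$ is a submatrix of some $C_{SS}$, so $\|C\|_*\le J^2\max_S\|C_{SS}\|_*$. It follows that $\|M\|_*\ge(2^{1-J}J^{-2}-3\eta)\|C\|_*$ w.o.p. A small enough $\eta$ completes the proof. □

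**Proof of Proposition 2.** Put $B=Zg(W)Z^\top$ and $\Gamma=ZZ^\top-I$. Since $C$ is hollow,

$$\mathrm{tr}\{Mg(W)\}=\langle C,B\rangle,\qquad\mathrm{tr}\,M=\langle C,\Gamma\rangle,\qquad\langle C,I\rangle=0 .$$

Fix a large integer $L$. Partition the indices into blocks $I_1,\dots,I_L$ whose sizes differ by at most one. A subscript $ab$ denotes the $I_a\times I_b$ block of a matrix. The constants $\Lambda$, and those implied by $O(\cdot)$, do not depend on $L$. Matrix remainders are measured in operator norm.

Let $S$ be a union of two blocks, and let $s=|S|$. Then $s/p\le\Lambda/L$ for large $n$. By (G2), w.o.p.

$$\|\Gamma_{SS}\|\le\Lambda L^{-1/2}\le1/2 . \tag{A.2}$$

This event depends only on $Z_S$, and we work on it. Define

$$W_0=\pi(Z_{S^c})^\top\pi(Z_{S^c}),\qquad B^{[S]}=Z_S\,g(Z_S^\top Z_S+W_0)Z_S^\top,\qquad\Phi^{[S]}=E(B^{[S]}|Z_S).$$

Both $B^{[S]}$ and $\Phi^{[S]}$ have norm at most $\Lambda$. Moreover, $B^{[S]}=B_{SS}$ when $\|Z\|\le r_0$.

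*Step 1: replacing each block by a conditional mean.* Let $I_a,I_b\subset S$. Given $Z_S$, the matrix $C^{[S]}$ is fixed, and $B^{[S]}$ is a $\Lambda$-Lipschitz function of $Z_{S^c}$. By (G1), for any fixed $\eta'>0$, w.o.p.

$$|\langle C^{[S]}_{ab},B^{[S]}_{ab}-\Phi^{[S]}_{ab}\rangle|\le\eta'\|C^{[S]}\|_F\le\eta'\|C\|_* .$$

No moment of the kernel is involved here. Lemma A.1 allows us to replace $C^{[S]}_{ab}$ by $C_{ab}$. Taking both tolerances small enough, we get, w.o.p.,

$$|\langle C_{ab},B_{ab}-\Phi^{[S]}_{ab}\rangle|\le L^{-3}\|C\|_* . \tag{A.3}$$

*Step 2: expanding the conditional mean.* Let $A=Z_SZ_S^\top=I+\Gamma_{SS}$. Write $Z_S=A^{1/2}V$, where $V$ has orthonormal rows. The law of $W_0$ is invariant under orthogonal conjugation, so $EW_0^j=m_jI$ for scalars $m_j$. Put $\Delta_j=V(W_0^j-m_jI)V^\top$ for $0\le j\le\deg g$.

Given $Z_S$, the $\Delta_j$ have mean zero. Their joint law is invariant under simultaneous conjugation by any orthogonal $s\times s$ matrix. Hence $E(\Delta_j\Delta_l|Z_S)$ is a multiple of the identity.

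For a unit vector $w$, the variable $w^\top\Delta_jw$ is $\Lambda$-Lipschitz in $Z_{S^c}$. By (G1) and the net bound, $\mathrm{pr}(\|\Delta_j\|>t\,|\,Z_S)\le2\cdot9^se^{-pt^2/\Lambda}$. Consequently, for each fixed $r$,

$$E(\|\Delta_j\|^r|Z_S)=O(L^{-r/2}). \tag{A.4}$$

Expanding the powers in $g$ shows that $B^{[S]}$ is a fixed linear combination of products of the matrices

$$Z_SW_0^jZ_S^\top=A^{1/2}(m_jI+\Delta_j)A^{1/2}.$$

Multiply out and sort the terms by their number of factors $\Delta_j$.

- The terms with no such factor sum to $\varphi(A)$. Here $\varphi$ is a scalar polynomial whose coefficients are polynomials in the $m_j$.
- A term with one factor has conditional mean zero.
- In a term with two factors, replacing every power of $A$ by $I$ changes the conditional mean by $O(L^{-3/2})$, by (A.2) and (A.4). What remains has as its conditional mean a multiple of $I$ of size $O(L^{-1})$.
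- A term with three or more factors has conditional mean $O(L^{-3/2})$, by (A.4) and Hölder's inequality.

Taylor expansion of $\varphi$ at 1 now gives

$$\Phi^{[S]}=(c_0+\omega_S)I+c_1\Gamma_{SS}+c_2(\Gamma_{SS})^2+O(L^{-3/2}),\qquad|\omega_S|\le\Lambda/L, \tag{A.5}$$

with $|c_0|,|c_1|,|c_2|\le\Lambda$.

As $n\to\infty$, each $m_j$ converges to the $j$th Marchenko–Pastur moment for the ratio $\rho(1-2/L)$. This limit is the same for all $S$. For large $n$ we may therefore take $c_0,c_1,c_2$ in (A.5) to depend only on $\rho$, $g$ and $L$.

*Step 3: assembling the blocks.* Define an $n\times n$ matrix $\Phi$ by $\Phi_{ab}=\Phi^{[S]}_{ab}$. Here $S=I_a\cup I_b$ if $a\ne b$, and $S$ is the union of $I_a$ and a fixed other block if $a=b$.

Let $D$ be block diagonal with blocks $\Gamma_{aa}$. For $a\ne b$,

$$\{(\Gamma_{SS})^2\}_{ab}=\Gamma_{aa}\Gamma_{ab}+\Gamma_{ab}\Gamma_{bb}=(D\Gamma+\Gamma D)_{ab}.$$

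For $a=b$, both $\{(\Gamma_{SS})^2\}_{aa}$ and $(D\Gamma+\Gamma D)_{aa}$ are $O(L^{-1})$. Thus

$$\Phi=c_0I+c_1\Gamma+c_2(D\Gamma+\Gamma D)+R,$$

where $\|R_{ab}\|\le\Lambda L^{-3/2}$ for $a\neq b$ and $\|R_{aa}\|\le\Lambda L^{-1}$.

The norm of $R$ is at most that of the $L\times L$ matrix $(\|R_{ab}\|)$, so $\|R\|\le\Lambda L^{-1/2}$. Also $\|D\|\le\Lambda L^{-1/2}$ and $\|\Gamma\|\le\Lambda$ w.o.p. Summing (A.3) over the $L^2$ blocks, we conclude that w.o.p.

$$|\mathrm{tr}\{Mg(W)\}-c_1\mathrm{tr}\,M|\le\Lambda L^{-1/2}\|C\|_* . \tag{A.6}$$

*Step 4: identifying the constant.* The number $c_1$ does not depend on the kernel, so we may apply (A.6) to $k(z,z')=z^\top z'$.

In this case $K=\Gamma-\mathrm{diag}(\Gamma_{11},\dots,\Gamma_{nn})$, and $\max_i|\Gamma_{ii}|\xrightarrow{p}0$. By (3), $\|C-P\Gamma P\|\xrightarrow{p}0$. The matrix $P\Gamma P-\Gamma$ has rank at most two and, w.o.p., bounded norm. Since $\langle\Gamma,B\rangle=\mathrm{tr}\{(W^2-W)g(W)\}$, it follows that

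$$p^{-1}\mathrm{tr}\{Mg(W)\}\xrightarrow{p}\rho^2\theta(g),\qquad p^{-1}\mathrm{tr}\,M\xrightarrow{p}\rho^2 .$$

Also $\|C\|_*\le\Lambda p$ with probability tending to one. Hence $|c_1-\theta(g)|\le\Lambda L^{-1/2}$.

Return to an arbitrary kernel. Since $|\mathrm{tr}\,M|\le r_0^2\|C\|_*$ w.o.p., (A.6) holds with $\theta(g)$ in place of $c_1$. By Proposition 1, its right side is at most $\Lambda\kappa^{-1}L^{-1/2}\|M\|_*$ w.o.p. Choose $L$ with $\Lambda\kappa^{-1}L^{-1/2}\le\eta$. □

**Proof of Theorem 1.** Suppose first that $p\ge n-1$. The differences $X_i-X_1$, $2\le i\le n$, are almost surely linearly independent. So $b\mapsto P\mathbf Xb$ maps onto $\mathbf 1^\perp$. A nonzero $C$ has trace zero and satisfies $C\mathbf 1=0$, so it has an eigenvector in $\mathbf 1^\perp$ with a negative eigenvalue. Thus $L_n$ is unbounded below, and the probability in the theorem is zero.

Now let $p<n-1$. Write $X_i=\mu+\mathcal Az_i$, where $\mathcal A:\mathbb R^p\to\mathcal X$ is linear and injective and the $z_i$ are the rows of $Z$. A kernel in the $X_i$ is then a kernel in the $z_i$. The adjoint of $\mathcal A$ is onto and $C\mathbf 1=0$. Hence $L_n$ can be bounded below only if $M$ is positive semidefinite, written $M\succeq0$. It suffices to show that

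$$q_n=\sup_k\mathrm{pr}(C\ne0,\ M\succeq0)$$

decays exponentially.

Suppose not. Then along some subsequence $n^{-1}\log q_n\to0$ and $n/p\to\rho\in[1,4)$. Along it, choose kernels for which the probability is at least $q_n/2$.

Since $(\sqrt\rho-1)^2<1$, we have $\nu_\rho((0,1))>0$. So there is a continuous $h$, vanishing outside $(0,1)$, with $\int t(t-1)h^2\,d\nu_\rho<0$. By uniform approximation on the support of $\nu_\rho$, the same inequality holds for some polynomial $h$. Put $g=h^2$. Then $\theta(g)<0$ and $g(W)\succeq0$.

Apply Proposition 2 with $\eta=|\theta(g)|/2$. When $M\succeq0$ we have $\mathrm{tr}\,M=\|M\|_*$. So, outside an exponentially unlikely event, $M\succeq0$ implies

$$0\le\mathrm{tr}\{Mg(W)\}\le\tfrac12\theta(g)\|M\|_* .$$

This forces $M=0$. By Proposition 1, outside another exponentially unlikely event, it also forces $C=0$. This contradicts $n^{-1}\log q_n\to0$. □

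For Theorems 2 and 3, let $H$ be the projection onto the column space of $\mathbf X_c$. Define

$$G=\mathbf X_c\mathbf X_c^\top/\mathrm{tr}\,\Sigma\ \ \text{ in Theorem 2},\qquad G=(n/p)H\ \ \text{ in Theorem 3(i)}.$$

In both cases $G$ has the same range as $H$, and $d_{ij}$ is a fixed multiple of $G_{ii}+G_{jj}-2G_{ij}$. The next lemma adapts the expansion of El Karoui (2010) to $\mathcal U$-centering, random bandwidths and sample standardization.

**Lemma A.2.** *Under the conditions of Theorem 2 or Theorem 3(i), let $e=P(G_{11},\dots,G_{nn})^\top$. Then $\|e\|=O_p(1)$ and*

$$C=-f'(1)(G-P)+\tfrac14f''(1)\,ee^\top+R,\qquad\|R\|\xrightarrow{p}0 .$$

**Proof.** Write $\mathbf X_c=\sqrt p\,PZ\Sigma^{1/2}$. In the two cases respectively, set

$$\bar G=P\pi(Z)\frac{p\Sigma}{\mathrm{tr}\,\Sigma}\pi(Z)^\top P,\qquad\bar G=\frac np\,\chi\{P\pi(Z)\pi(Z)^\top P\},$$

where $\chi(t)=\min\{1,2t/(\sqrt\rho-1)^2\}$ acts on the eigenvalues. In an orthonormal basis of $\mathbf 1^\perp$, $PZ$ is an $(n-1)\times p$ Gaussian matrix. So (G2) gives $G=\bar G$ w.o.p.

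The matrix $\bar G$ has bounded norm, and its law is invariant under permutations of the indices. It is also $\Lambda$-Lipschitz in $Z$. For the second case this uses the identity

$$\|\chi(A)-\chi(A')\|_F^2=\sum_{i,j}\{\chi(\lambda_i)-\chi(\lambda_j')\}^2\langle v_i,v_j'\rangle^2,$$

where $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$ are the eigenpairs of the symmetric matrices $A$ and $A'$.

Since $\mathrm{tr}\,G/n\xrightarrow{p}1$, we have $E\bar G_{11}\to1$. Since $\|E\bar G\|$ is bounded, $E\bar G_{12}\to0$.

Put $\xi_i=\bar G_{ii}-E\bar G_{11}$ and $\gamma_{ij}=\bar G_{ij}-E\bar G_{12}$ for $i\ne j$. By (G1), $E\|\xi\|^2=O(1)$. Also by (G1), with probability tending to one, all $|\xi_i|$ and $|\gamma_{ij}|$ are at most $\tau=n^{-1/2}\log n$. With $\delta_{ij}=(\xi_i+\xi_j)/2-\gamma_{ij}$, we have

$$(\bar G_{ii}+\bar G_{jj}-2\bar G_{ij})/2=E\bar G_{11}-E\bar G_{12}+\delta_{ij}. \tag{A.7}$$

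Taylor's formula therefore gives, uniformly in $i\ne j$,

$$K_{ij}=f_0+f_1\delta_{ij}+\tfrac12f_2\delta_{ij}^2+O_p(\tau^3).$$

The random coefficients are common to all pairs, with $f_1\xrightarrow{p}f'(1)$ and $f_2\xrightarrow{p}f''(1)$. The remainder matrix has norm $O_p(n\tau^3)=o_p(1)$.

Up to additive matrices, $\delta_{ij}$ equals $-\bar G_{ij}$, and $\delta_{ij}^2$ equals

$$\tfrac12\xi_i\xi_j-(\xi_i+\xi_j)\gamma_{ij}+\gamma_{ij}^2 .$$

The hollow matrices with entries $\bar G_{ij}$, $\xi_i\xi_j$ and $(\xi_i+\xi_j)\gamma_{ij}$ differ by $o_p(1)$ in norm from $\bar G-I$, $\xi\xi^\top$ and $0$, respectively. The last statement holds because the hollow matrix $(\gamma_{ij})$ has bounded norm.

For the remaining term, let $F$ be hollow with $F_{ij}=\min(\gamma_{ij}^2,\tau^2)$. For a unit vector $w$, the variable $w^\top Fw$ is $\Lambda\tau$-Lipschitz in $Z$. By (G1) and the net bound, for each $t>0$,

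$$\mathrm{pr}(\|F-EF\|>t)\le2\cdot9^n\exp\{-pt^2/(\Lambda\tau^2)\}\to0 .$$

By exchangeability, $EF$ is constant off the diagonal and hence additive.

So $K$ is an additive matrix plus a hollow matrix of the form $-f'(1)(G-I)+\frac14f''(1)\xi\xi^\top+o_p(1)$. Apply the second inequality in (3). Since $PGP=G$, and $P\xi=e$ when $G=\bar G$, the lemma follows. □

**Proof of Theorem 2.** For large $n$, $\mathbf X_c$ has rank $p$ almost surely, and $\hat\lambda$ is the smallest eigenvalue of $G$ on the range of $H$.

(i) This eigenvalue is almost surely simple. Let $u$ be its unit eigenvector, with a random sign. By Lemma A.2,

$$u^\top Cu=-f'(1)(\hat\lambda-1)+\tfrac14f''(1)\langle u,e\rangle^2+o_p(1).$$

Since $u$ lies in the range of $\mathbf X_c$, it suffices to prove $\langle u,e\rangle\xrightarrow{p}0$.

The law of $G$ is invariant under conjugation by orthogonal matrices fixing $\mathbf 1$. Hence $u$ is uniform on the unit sphere of $\mathbf 1^\perp$, and $|\sum_iu_i^3|\le\max_i|u_i|\xrightarrow{p}0$.

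Given $u$ and the spectrum of $G$, the matrix $G'=G-\hat\lambda uu^\top$ is uniformly rotated in the space $\{\mathbf 1,u\}^\perp$, which has dimension $m=n-2$. Its conditional mean is $t(P-uu^\top)$, where $t=\mathrm{tr}\,G'/m\le\|G\|$. Therefore

$$\langle u,e\rangle=\hat\lambda\sum_iu_i^3+\langle\mathrm{diag}(u),G'\rangle$$

has conditional mean $(\hat\lambda-t)\sum_iu_i^3=o_p(1)$.

The orthogonal group acts irreducibly on the traceless symmetric $m\times m$ matrices, so the conditional covariance of $G'$ is isotropic on that space. The conditional variance of $\langle u,e\rangle$ is thus at most

$$\frac{\|\mathrm{diag}(u)\|_F^2\,\|G'\|_F^2}{m(m+1)/2-1}=O_p(n^{-1}).$$

This proves (i).

(ii) Since $f''(1)\ge0$, every unit vector $w$ in the range of $H$ satisfies

$$w^\top Cw\ge|f'(1)|(\hat\lambda-1)-\|R\|. \tag{A.8}$$

When the right side is positive, (4) is a strictly convex quadratic function. This proves (ii).

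(iii) Let $r=(P-H)\mathbf y=(P-H)(\varepsilon_1,\dots,\varepsilon_n)^\top$ be the least squares residual. The first-order condition for (4) is

$$HCH\,\mathbf X_c(\hat\beta-\tilde\beta)=HCr .$$

Since $Gr=Hr=0$, Lemma A.2 gives $HCr=\frac14f''(1)\langle e,r\rangle He+HRr$.

Conditioning on the design shows that $\langle e,r\rangle=O_p(1)$ and $\|r\|=O_p(\sqrt n)$. Hence $\|HCr\|=o_p(\sqrt n)$, and (A.8) yields $\|\mathbf X_c(\hat\beta-\tilde\beta)\|=o_p(\sqrt n)$. By (G2), the singular values of $\mathbf X_c\Sigma^{-1/2}$ are at least $\sqrt n/\Lambda$ w.o.p. This proves (iii).

Finally, if $\Sigma$ is a multiple of $I$, then $\hat\lambda=\lambda_{\min}(Z^\top PZ)$. Its limit is $(\sqrt\rho-1)^2$: (G2) gives the lower bound, and the Marchenko–Pastur law gives the upper bound. □

**Proof of Corollary 2.** Apply Theorem 2 to $\Sigma^{-1/2}X$ with $f(t)=e^{-t}$ and $\hat\sigma=2p$. This bandwidth satisfies (R), because (A.7) shows that $d_{ij}/(2p)\xrightarrow{p}1$ uniformly in $i\neq j$. □

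**Proof of Theorem 3.** (i) On the range of $H$, the matrix $G$ equals $(n/p)I$. So (A.8) holds with $n/p\to\rho>1$ in place of $\hat\lambda$, and the proofs of Theorem 2(ii) and (iii) apply unchanged.

For normal errors, Hotelling's identity shows that $\|\Sigma^{1/2}(\tilde\beta-\beta)\|^2$ is distributed as $v\chi_p^2/\chi^2_{n-p}$, with independent chi-squared variables. This converges in probability to $v/(\rho-1)$.

(ii) The first paragraph of the proof of Theorem 1 applies simultaneously to all hollow matrices $K$. □

## References

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Candès, E.J., Sur, P., 2020. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Stat. 48, 27–42.

Cheng, X., Singer, A., 2013. The spectrum of random inner-product kernel matrices. Random Matrices Theory Appl. 2, 1350010.

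Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland, pp. 317–366.

Domínguez, M.A., Lobato, I.N., 2004. Consistent estimation of models defined by conditional moment restrictions. Econometrica 72, 1601–1615.

El Karoui, N., 2010. The spectrum of kernel random matrices. Ann. Stat. 38, 1–50.

Fan, Z., Montanari, A., 2019. The spectral norm of random inner-product kernel matrices. Probab. Theory Relat. Fields 173, 27–85.

Halmos, P.R., 1946. The theory of unbiased estimation. Ann. Math. Stat. 17, 34–43.

Lai, T., Zhang, Z., Wang, Y., 2021. A kernel-based measure for conditional mean dependence. Comput. Stat. Data Anal. 160, 107246.

Lavergne, P., Patilea, V., 2013. Smooth minimum distance estimation and testing with conditional estimating equations: uniform in bandwidth theory. J. Econom. 177, 47–59.

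Lee, C.E., Zhang, X., Shao, X., 2020. Testing conditional mean independence for functional data. Biometrika 107, 331–346.

Liu, J., Xu, P., Lian, H., 2019. Estimation for single-index models via martingale difference divergence. Comput. Stat. Data Anal. 137, 271–284.

Marchenko, V.A., Pastur, L.A., 1967. Distribution of eigenvalues for some sets of random matrices. Math. USSR Sb. 1, 457–483.

Shao, X., Zhang, J., 2014. Martingale difference correlation and its use in high-dimensional variable screening. J. Am. Stat. Assoc. 109, 1302–1318.

Székely, G.J., Rizzo, M.L., 2014. Partial distance correlation with methods for dissimilarities. Ann. Stat. 42, 2382–2412.

Yan, J., Zhang, X., 2023. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. Biometrika 110, 411–430.

Zhang, R., Imaizumi, M., Schölkopf, B., Muandet, K., 2023. Instrumental variable regression via kernel maximum moment loss. J. Causal Inference 11, 20220073.
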